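# A Cube-Root Law for the Limit Secant Update in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the penalty constant tends to infinity, Tapia's augmented scale BFGS and DFP updates tend to a limit update which leaves the Hessian approximation unchanged on the tangent space of the constraints. We ask what an SQP method can learn from such an update. Suppose that the problem is $C^4$, that the solution is nondegenerate, and that the feasible set, of dimension $p$, is curved there in every tangent direction. Let the initial matrix be close to the Hessian of the Lagrangian and overestimate it on the tangent space, and let the initial point be much closer still to the solution. We show that for most such data the method converges $q$-superlinearly, and that the $k$th ratio of successive errors is asymptotic to $(p/(12k))^{1/3}$. The multiplier errors have exact order $k^{-4/3}$, and the Hessian approximations are unbounded. We also confirm, by examples, Tapia's conjecture that the method is not locally $q$-superlinearly convergent in the usual sense.

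**1. Introduction.** This paper concerns successive quadratic programming (SQP) secant methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\tag{1.1}$$

where $f:R^n\to R$, $g:R^n\to R^m$ and $1\le m<n$. Put $p=n-m$, $l(x,\lambda)=f(x)+\lambda^Tg(x)$ and $S(x)=\{\eta:\nabla g(x)^T\eta=0\}$. Given $x$ and a symmetric matrix $B$, such a method finds the solution $s$ and the multiplier $\lambda_+$ of

$$\text{minimize } \nabla f(x)^Ts+\tfrac12s^TBs\quad\text{subject to }\nabla g(x)^Ts+g(x)=0.\tag{1.2}$$

It then sets $x_+=x+s$, $y=\nabla_xl(x_+,\lambda_+)-\nabla_xl(x,\lambda_+)$ and

$$B_+=B+e\hat v^T+\hat ve^T-(e^Ts)\hat v\hat v^T,\qquad e=y-Bs,\quad \hat v=v/(v^Ts).\tag{1.3}$$

The vector $v$ is the *scale* of the update. Tapia [14] derived *augmented scales* which depend on a penalty constant $C$. With

$$v_*=\nabla g(x_+)\nabla g(x_+)^Ts,\qquad v'=v_*+y/C,\qquad v''=v_*+Bs/C,\tag{1.4}$$

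they are, up to an irrelevant factor,

$$\text{DFP: } v=v',\qquad\qquad \text{BFGS: } v=v'+\Big(\frac{s^Tv'}{s^Tv''}\Big)^{1/2}v''.\tag{1.5}$$

For $C=\infty$ both give the *limit update*, whose scale is $v_*$. It satisfies

$$\eta^TB_+\eta=\eta^TB\eta\quad\text{for all }\eta\in S(x_+).\tag{1.6}$$

Tapia proved local $q$-superlinear convergence for each fixed and sufficiently large finite $C$. For the limit update he observed slow convergence near the feasible set, and he conjectured that local $q$-superlinear convergence fails [14, Section 8].

By (1.6), the limit update never corrects the reduced Hessian, so linear convergence would seem to be the most that one can expect. However, the subspace $S(x_+)$ moves. Can the method learn the reduced Hessian from this motion alone, and if so, how fast?

We answer this question under the following assumptions on a solution $x_*$ with multiplier $\lambda_*$.

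- A1: $f$ and $g$ are of class $C^4$ near $x_*$.
- A2: $\nabla g(x_*)$ has full rank, and $H=\nabla_x^2l(x_*,\lambda_*)$ is positive definite on $S(x_*)$.
- A3: $\nabla^2g(x_*)(\eta,\eta)\ne0$ for every nonzero $\eta\in S(x_*)$.

Here $\nabla^2g(x)(\eta,\eta')$ is the vector with components $\eta^T\nabla^2g_i(x)\eta'$. Apart from the extra smoothness, A1 and A2 are the standard assumptions. Assumption A3 says that the feasible set is curved in every tangent direction. It holds if some linear combination of the constraints has a definite Hessian on $S(x_*)$, as with norm and orthogonality constraints. It also holds generically when $m\ge p$.

We treat the limit update together with rapidly growing penalty constants. Throughout, we fix one of the scales (1.5) and a bounded sequence $\kappa_k\ge0$, and at iteration $k$ we take

$$1/C_k=\kappa_k\|s_k\|_2^2.\tag{1.7}$$

The limit update is the case $\kappa_k\equiv0$.

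Our main result, Theorem 6.1, concerns initial matrices at a small distance of order $\varepsilon$ from $H$ which overestimate $H$ on $S(x_*)$, and initial points at distance $O(\varepsilon^5)$ from $x_*$. Under A1–A3, for a fraction of these data which tends to one as $\varepsilon\to0$,

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\sim\Big(\frac{n-m}{12k}\Big)^{1/3}\qquad(k\to\infty).\tag{1.8}$$

Moreover, the entire reduced Hessian is recovered in the limit. The curvature of the constraints is responsible for this, yet neither its size nor any other feature of $f$ and $g$ appears in (1.8).

The classical local theory rests on the bounded deterioration principle of Broyden, Dennis and Moré [3]. For SQP methods, see Han [8], Boggs, Tolle and Wang [2], and Fontecilla, Steihaug and Tapia [7]; for structured updates, see Dennis, Martínez and Tapia [6]. This principle cannot yield (1.8), because $\|B_k\|\to\infty$ in the runs we consider. After [14], the closest work is that of Byrd, Tapia and Zhang [5]. They let the penalty constant vary in the other update of [14], the structured augmented Lagrangian BFGS update, and showed that convergence implies $r$-superlinear convergence. That update has no limit as $C\to\infty$. We know of no earlier convergence theorem for the limit update.

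In unconstrained optimization, Rodomanov and Nesterov [13] and Jin and Mokhtari [9] gave explicit superlinear upper bounds for secant methods. Liu, Li and Wen [11] constructed a smooth problem on which BFGS with exact line searches has $q$-order one. The law (1.8) differs from these results in being an asymptotic equality for most runs in a region.

Several of our tools are borrowed. The study of an optimization method through a renormalized iteration goes back to Akaike [1]; see also Pronzato, Wynn and Zhigljavsky [12]. Our use of a spectral potential is in the spirit of Byrd and Nocedal [4]. Invariant families of Lipschitz graphs, and bounds on the measure of sets of orbits by means of Jacobians, are standard in dynamical systems [10], [15].

In Section 2 we rewrite the method in a moving basis and rescale its variables. In Section 3 we expand one iteration, and in Section 4 we compute the resulting drift of the reduced Hessian. Section 5 contains a volume estimate which forces this drift to be shared equally among the tangent directions. We prove (1.8) in Section 6. In Section 7 we show that small underestimates of $H$ are amplified, and we confirm Tapia's conjecture. Section 8 contains concluding remarks.

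**2. An Equivalent Formulation.** For nonsingular $J$, formula (1.3) keeps its form when $B,s,y,v$ are replaced by $J^{-T}BJ^{-1}$, $Js$, $J^{-T}y$, $J^{-T}v$. The method is therefore invariant under affine changes of $x$, except that $\|s\|_2^2$ in (1.7) becomes another fixed quadratic form. Replacing $f$ by $f+\lambda_*^Tg$ only shifts the multipliers. Hence we may write $x=(t,z)\in R^p\times R^m$ and assume that

$$x_*=0,\quad\lambda_*=0,\quad\nabla f(0)=0,\quad\nabla g(0)^T=(0\ \ I),\quad H_{11}=I.\tag{2.1}$$

Block subscripts refer to this splitting, and norms are Euclidean. For $u,u'\in R^p$ put $Q(u,u')=\nabla^2g(0)((u,0),(u',0))$, and let $Q_u$ be the $m\times p$ matrix of $Q(u,\cdot)$.

The map $\Phi(x)=(t,g(x))$ is a local diffeomorphism. Let $J=J(x)$ be its Jacobian matrix, so that $J(0)=I$, and write

$$J^{-T}BJ^{-1}=\begin{pmatrix}I+E&F\\F^T&G\end{pmatrix}.\tag{2.2}$$

The first $p$ columns of $J^{-1}$ span $S(x)$. Thus $I+E$ is the reduced Hessian approximation and $E$ is its error. If $I+E$ is positive definite, then (1.2) has a unique solution, given by $Js=(\sigma,-g(x))$ and

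$$(I+E)\sigma=Fg(x)-(J^{-T}\nabla f(x))_1,\qquad \lambda_+=-F^T\sigma+Gg(x)-(J^{-T}\nabla f(x))_2.\tag{2.3}$$

For a small $\varepsilon>0$ and $k\ge1$, define

$$\tau_k=\frac{p}{12\varepsilon^3}+k-1,\qquad d_k=\Big(\frac p{12\tau_k}\Big)^{1/3}.\tag{2.4}$$

Then $d_1=\varepsilon$, $d_k/d_{k+1}=(1+12d_k^3/p)^{1/3}$ and $\sum_{j<k}d_j=O(\tau_k^{2/3})$.

At iteration $k\ge1$, with $d=d_k$ and $r=\|t\|$, we introduce scaled variables by

$$t=ru,\quad E=dY,\quad g(x)=\frac{r^2}{d^2}\gamma,\quad F=\frac{d^4}r\hat F,\quad G=\frac{d^7}{r^2}\hat G,\quad r=d^5\rho.\tag{2.5}$$

We group them as $w=(u,Y)$, $\gamma$ and $h=(\hat F,\hat G,\rho)$. Together with $d$ they determine $(x,B)$.

The following informal picture explains the scaling. Since the steps are nearly tangential, the secant equation makes $F$ proportional to $1/r$. The next step turns the tangent space through an angle proportional to $r$. This transfers to $E$ a correction of order $d^4$, however small $r$ may be.

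**3. Structure in One Iteration.** We will need to control the derivatives of our remainders as well as their size. Let $(w,\gamma,h)$ range over a compact set on which $\|u\|=1$, $Y$ is nonsingular and $\gamma\neq0$. For integers $i,j$, the symbol $\mathcal O(d^ir^j)$ denotes $d^ir^j$ times a function of $(w,\gamma,h,\kappa,d)$ which extends to a $C^1$ function near this set at $d=0$. Such a function is bounded and Lipschitz on the compact set, uniformly for small $d$ and bounded $\kappa$.

In this notation $r$ stands for $d^5\rho$, so a term $\mathcal O(r)$ is also $\mathcal O(d^5)$. The Taylor remainders below have the required smoothness by A1, since their integral forms involve derivatives of $f$ and $g$ of order at most three. The symbol $O$ keeps its usual meaning.

LEMMA 3.1. *Suppose that A1 and A2 hold. On a compact set as above, if $\rho>0$ and $d>0$ is sufficiently small, then the iteration is well defined and*

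$$u_+=\frac{Yu}{\|Yu\|}+\mathcal O(d),\qquad Y_+=Y+d^3\Big(\frac4pY+\hat FQ_u+Q_u^T\hat F^T\Big)+\mathcal O(d^4),\tag{3.1}$$

$$\gamma_+=\frac{Q(u,u)}{2\|Yu\|^2}+\mathcal O(d),\qquad\rho_+=\mathcal O(d),\tag{3.2}$$

$$\hat F_+=-\|Yu\|\frac{Yu\gamma^T}{\|\gamma\|^2}+\mathcal O(d),\qquad\hat G_+=\|Yu\|^2(u^TYu)\frac{\gamma\gamma^T}{\|\gamma\|^4}+\mathcal O(d).\tag{3.3}$$

*Moreover,*

$$x=r\big((u,0)+\mathcal O(d^3)\big),\quad r_+=rd\big(\|Yu\|+\mathcal O(d)\big),\quad\lambda_+=d^4\big(\hat F^Tu+\mathcal O(d)\big).\tag{3.4}$$

*Proof.* We consider in turn the step, the change of basis, the ingredients of the update, and the update itself.

*The step.* We have $x=\Phi^{-1}(r(u,d^3\rho\gamma))$, which gives the first formula of (3.4). Hence

$$J^{-T}\nabla f(x)=Hx+\mathcal O(r^2)=\big(ru+\mathcal O(d^3r),\ \mathcal O(r)\big).$$

Since $Fg(x)=\mathcal O(d^2r)$ and $Gg(x)=\mathcal O(d^5)$, equations (2.3) give the formula for $\lambda_+$ and

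$$\sigma=-r\big(u-dYu+\mathcal O(d^2)\big),\qquad s=\big(\sigma,\mathcal O(d^3r)\big).$$

Thus $t_+=rd(Yu+\mathcal O(d))$, and the formulas for $r_+$, $u_+$ and $\rho_+$ follow. Because $s$ satisfies the linearized constraints,

$$g(x_+)=\tfrac12\nabla^2g(0)(s,s)+\mathcal O(r^3)=r^2\big(\tfrac12Q(u,u)+\mathcal O(d)\big).$$

This gives the formula for $\gamma_+$.

*The change of basis.* Let $J_+=J(x_+)$. The first $p$ rows of $J_+-J$ vanish, and the others form the matrix $\nabla^2g(0)(s,\cdot)+\mathcal O(r^2)$. Therefore

$$JJ_+^{-1}=I-(J_+-J)J_+^{-1}=\begin{pmatrix}I&0\\r(Q_u+\mathcal O(d))&I+\mathcal O(r)\end{pmatrix}.$$

Write the blocks of $J_+^{-T}BJ_+^{-1}$ as $I+\tilde E$, $\tilde F$, $\tilde G$. Then

$$\tilde E=dY+d^4(\hat FQ_u+Q_u^T\hat F^T)+\mathcal O(d^5),\quad\tilde F=\mathcal O(d^4/r),\quad\tilde G=\mathcal O(d^7/r^2).\tag{3.5}$$

*The residual and the scale.* We have $J_+s=(\sigma,\nu)$, where

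$$\nu=\nabla g(x_+)^Ts=-g(x)+\mathcal O(r^2)=-\frac{r^2}{d^2}\big(\gamma+\mathcal O(d^2)\big).$$

Since $\lambda_+=\mathcal O(d^4)$, we have $y=Hs+\mathcal O(d^4r)$. Using (3.5) as well, we obtain

$$J_+^{-T}y=\big(\sigma+\mathcal O(d^3r),\ \mathcal O(r)\big),\qquad J_+^{-T}Bs=\big(\sigma-rdYu+\mathcal O(d^2r),\ \mathcal O(d^4)\big).$$

Consequently,

$$J_+^{-T}e=\big(rd(Yu+\mathcal O(d)),\ \mathcal O(d^4)\big),\qquad e^Ts=-r^2d\big(u^TYu+\mathcal O(d)\big).\tag{3.6}$$

Next, $J_+^{-T}v_*=(0,\nu)$ and $1/C=\mathcal O(r^2)$. So both $J_+^{-T}v'$ and $J_+^{-T}v''$ have the form $(\mathcal O(r^3),\ \nu+\mathcal O(d^4r^2))$. Both $s^Tv'$ and $s^Tv''$ are then of the form $r^4d^{-4}(\|\gamma\|^2+\mathcal O(d^2))$. They are positive, and the square root in (1.5) is $1+\mathcal O(d^2)$. For either scale,

$$J_+^{-T}\hat v=\Big(\mathcal O(d^4/r),\ -\frac{d^2}{r^2}\Big(\frac\gamma{\|\gamma\|^2}+\mathcal O(d)\Big)\Big).\tag{3.7}$$

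*The update.* Substituting (3.6) and (3.7) in (1.3) gives

$$\begin{aligned}E_+&=\tilde E+\mathcal O(d^5),\\ F_+&=\tilde F-\frac{d^3}r\Big(\frac{Yu\gamma^T}{\|\gamma\|^2}+\mathcal O(d)\Big),\\ G_+&=\tilde G+\frac{d^5}{r^2}\Big((u^TYu)\frac{\gamma\gamma^T}{\|\gamma\|^4}+\mathcal O(d)\Big).\end{aligned}$$

The remaining formulas follow from (3.5), the formula for $r_+$, and $d/d_+=1+4d^3/p+\mathcal O(d^6)$. $\square$

We write the initial data as

$$x_0=x_*+\delta\xi,\qquad B_0=H+\varepsilon V,\qquad0<\delta\le\varepsilon^5,\tag{3.8}$$

with $V$ symmetric. Call the pair $(\xi,V)$ *admissible* if $V$ is definite on $S(x_*)$ and

$$\nabla g(x_*)^T\xi\ne0,\qquad\nabla^2g(x_*)(\xi,\xi)\neq0,\qquad V\xi\notin\operatorname{range}\nabla g(x_*).$$

Under A3, the admissible pairs form an open set of full measure among the pairs with $V$ definite on $S(x_*)$. In the coordinates (2.1), the first condition says that $\xi_2\ne0$. The last says that $a=V_{11}\xi_1+V_{12}\xi_2$ is nonzero.

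One iteration carries such data into the region covered by Lemma 3.1. In the next lemma, $\mathcal O$ refers to $C^1$ functions of $(\xi,V,\delta/\varepsilon^5,\kappa_0,\varepsilon)$.

LEMMA 3.2. *Suppose that A1 and A2 hold. On a compact set of admissible pairs, the first iteration is well defined for small $\varepsilon$. It gives $r_1=\varepsilon\delta(\|a\|+\mathcal O(\varepsilon))$ and*

$$w_1=\Big(\frac a{\|a\|},V_{11}\Big)+\mathcal O(\varepsilon),\qquad\gamma_1=\frac{\nabla^2g(0)(\xi,\xi)}{2\|a\|^2}+\mathcal O(\varepsilon),\qquad h_1=\mathcal O(\varepsilon).$$

*Proof.* For small $\varepsilon$, $B_0$ is positive definite on $S(x_0)$. The optimality conditions for (1.2) read

$$B_0x_1+\nabla g(x_0)\lambda_1=\varepsilon\delta V\xi+\mathcal O(\delta^2),\qquad\nabla g(x_0)^Tx_1=\mathcal O(\delta^2).$$

Hence $x_1=\varepsilon\delta((a,0)+\mathcal O(\varepsilon))$, $\lambda_1=\mathcal O(\varepsilon\delta)$ and $s=-\delta(\xi+\mathcal O(\varepsilon))$. It follows that $g(x_1)=\delta^2(\frac12\nabla^2g(0)(\xi,\xi)+\mathcal O(\varepsilon))$. This gives $r_1$, $u_1$, $\gamma_1$ and $\rho_1$.

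Both $v'$ and $v''$ have the form $-\delta((0,\xi_2)+\mathcal O(\varepsilon))$. Thus the update is defined, and

$$\hat v=-\delta^{-1}\big((0,\xi_2/\|\xi_2\|^2)+\mathcal O(\varepsilon)\big),\qquad e=\mathcal O(\varepsilon\delta).$$

So $B_1-B_0$ is $\mathcal O(\varepsilon)$, and its leading $p\times p$ block is $\mathcal O(\varepsilon^2)$. Since $J(x_1)=I+\mathcal O(\varepsilon\delta)$, we get $E_1=\varepsilon V_{11}+\mathcal O(\varepsilon^2)$ and $F_1,G_1=\mathcal O(1)$. As $r_1=\mathcal O(\varepsilon^6)$, the claims for $Y_1$, $\hat F_1$ and $\hat G_1$ follow. $\square$

**4. The Drift of the Reduced Hessian.** In this section and the next we assume A1–A3. Fix a compact set $\mathcal K$ of admissible pairs on which $V_{11}$ has one sign, denoted by $\pm$. Fix $M$ so large that all these matrices $V_{11}$ lie in the interior of

$$\mathcal Y_M=\{Y=Y^T:\ M^{-1}I\le\pm Y\le MI\}.$$

For a run started from (3.8), let $K\le\infty$ be the first index $k\ge1$ with $Y_k\notin\mathcal Y_M$. Constants, and the meaning of "small $\varepsilon$", may depend on $\mathcal K$ and $M$. They do not depend on $\delta$, on the run or on the iteration index.

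LEMMA 4.1. *For small $\varepsilon$, the iterates with $1\le k\le K$ are well defined, $r_k>0$, and $Y_k\in\mathcal Y_{2M}$. The pairs $(\gamma_k,h_k)$ lie in a fixed compact set on which $\gamma\ne0$.*

*Proof.* By A3 there is a compact annulus, not containing $0$, whose interior contains the leading term of $\gamma_1$ and, for all $Y\in\mathcal Y_M$, the leading term of $\gamma_+$. Next choose a ball about $0$ whose interior contains the leading term of $h_+$ whenever $Y\in\mathcal Y_M$ and $\gamma$ is in the annulus. Since $d_k\le\varepsilon$, Lemmas 3.1 and 3.2 show by induction that $\gamma_k$ stays in the annulus and $h_k$ in the ball. They also give $r_k>0$ and $Y_{k+1}-Y_k=O(\varepsilon^3)$ for $k<K$. $\square$

Put $\mu_j=\pm\|Y_ju_j\|$. By (3.1), the vectors $u_j$ nearly follow the power method for a slowly changing matrix. We now show that they are close to eigenvectors most of the time, which determines the drift of the spectrum.

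LEMMA 4.2. *Let $\phi$ be a smooth function on the half-line $\pm(0,\infty)$. For small $\varepsilon$ and $1\le k\le K$,*

$$\tau_k\operatorname{tr}\phi(Y_k)=\tau_1\operatorname{tr}\phi(Y_1)+\sum_{j=1}^{k-1}\Big[\operatorname{tr}\Big(\phi(Y_j)+\frac13Y_j\phi'(Y_j)\Big)-\frac p3\mu_j^4\phi'(\mu_j)\Big]+O(\tau_k^{5/6}),\tag{4.1}$$

*where the constant may depend on $\phi$.*

*Proof.* Let $u_j'=Y_ju_j/\mu_j$ and $\alpha_j=\|u_j'-u_j\|$. Dropping the index, we have $u^TYu'=\mu$. Since $Y$ and $\mu$ have the same sign,

$$\|Yu'\|^2-\mu^2=\|Yu'-\mu u\|^2=\|(Y+\mu I)(u'-u)\|^2\ge\alpha^2/M^2.$$

By (3.1), $\mu_{j+1}^2\ge\mu_j^2+\alpha_j^2/M^2-O(d_j)$. Summation gives $\sum_{j<k}\alpha_j^2=O(\tau_k^{2/3})$. Set $\beta_1=\beta_2=1$, and $\beta_j=\alpha_j+\alpha_{j-1}+\alpha_{j-2}+d_j$ for $j\ge3$. The Cauchy–Schwarz inequality yields

$$\sum_{j<k}\beta_j=O(\tau_k^{5/6}).\tag{4.2}$$

Let $3\le j<K$. Up to sign, $u_{j-2}$ and $u_{j-1}$ are within $O(\beta_j)$ of $u_j$. Also $\mu_{j-2}$ and $\mu_{j-1}$ are within $O(\beta_j)$ of $\mu_j$. Thus (3.2) gives $\gamma_{j-1}=Q(u_j,u_j)/(2\mu_j^2)+O(\beta_j)$. Since $Y_{j-1}u_{j-1}=|\mu_{j-1}|u_j+O(d_j)$, formula (3.3) gives

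$$\hat F_j=-2\mu_j^4\,\frac{u_jQ(u_j,u_j)^T}{\|Q(u_j,u_j)\|^2}+O(\beta_j).\tag{4.3}$$

This holds trivially for $j=1,2$ as well. Hence

$$\hat F_jQ_{u_j}=-2\mu_j^4u_jb_j^T+O(\beta_j),\qquad b_j=\frac{Q_{u_j}^TQ(u_j,u_j)}{\|Q(u_j,u_j)\|^2}.$$

The vectors $b_j$ are bounded, and $b_j^Tu_j=1$. This identity is the reason that the curvature disappears from the final result.

By the spectral theorem, $\phi'(Y_j)u_j=\phi'(\mu_j)u_j+O(\alpha_j)$. The gradient of $\operatorname{tr}\phi(Y)$ is $\phi'(Y)$, so (3.1) gives

$$\operatorname{tr}\phi(Y_{j+1})-\operatorname{tr}\phi(Y_j)=d_j^3\Big[\frac4p\operatorname{tr}\big(Y_j\phi'(Y_j)\big)-4\mu_j^4\phi'(\mu_j)+O(\beta_j)\Big].$$

Multiply by $\tau_{j+1}=\tau_j+1$, add $\operatorname{tr}\phi(Y_j)$, and use $\tau_jd_j^3=p/12$. Summing over $j$ and applying (4.2) proves (4.1). $\square$

The choice $\phi(\mu)=\mu^{-3}$ gives

$$\operatorname{tr}E_k^{-3}=\operatorname{tr}E_1^{-3}+12(k-1)+O(\tau_k^{5/6}),\qquad k\le K.\tag{4.4}$$

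This accounts for the constant $12$ in (1.8). It remains to show, in the positive case, that the $p$ eigenvalues share this growth equally and that $K=\infty$.

**5. A Volume Estimate.** Suppose that the sign is positive. Give the manifold of pairs $w=(u,Y)$, with $\|u\|=1$ and $Y>0$, the distance and volume induced by the Euclidean and Frobenius norms. The leading part of (3.1) is the diffeomorphism

$$\Pi(u,Y)=(Yu/\|Yu\|,\ Y).$$

Comparing the volumes of a thin cone about $u$ and of its image under $Y$ shows that the Jacobian of $\Pi$ is

$$D(w)=\det Y/\|Yu\|^p.$$

Since the available volume is finite, few runs can accumulate a large Jacobian.

LEMMA 5.1. *For small $\varepsilon$ there is a subset of $\mathcal K$, of Lebesgue measure at most $\exp(-\varepsilon^{-2})$ and empty if $p=1$, outside which*

$$\sum_{j=1}^{k-1}\log D(w_j)\le\tau_k^{5/6}\qquad\text{for all }k\le K.\tag{5.1}$$

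*Proof.* If $p=1$, then $D\equiv1$. In general, use

$$w_0=(a/\|a\|,V_{11}),\qquad\zeta=(\|a\|,\xi_2,V_{12},V_{22})$$

as coordinates for $(\xi,V)$. They are smooth coordinates near $\mathcal K$, because $\xi_1=V_{11}^{-1}(a-V_{12}\xi_2)$. By Fubini's theorem it is enough to estimate volumes in $w_0$, uniformly for fixed $\zeta$.

*The runs lie on Lipschitz graphs.* Let $\Delta$ denote the difference between two runs with the same $\zeta$. By Lemma 3.2, $\|\Delta w_1\|\ge\frac12\|\Delta w_0\|$, and $\|\Delta\gamma_1\|$ and $\|\Delta h_1\|$ are at most $L\|\Delta w_1\|$ for some constant $L\ge1$. Enlarge $L$ so that, on the compact set of Lemma 4.1, it is a Lipschitz constant for $\Pi^{-1}$ and for the leading terms of $\gamma_+$ and $h_+$. Put $L_1=4L^2$ and $L_2=4L^2(1+L_1)$. We claim that

$$\|\Delta\gamma_j\|\le L_1\|\Delta w_j\|,\qquad\|\Delta h_j\|\le L_2\|\Delta w_j\|\tag{5.2}$$

as long as both runs have $K\ge j$.

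Assume (5.2), and suppose that both runs have $K>j$. In the scaled iteration (3.1)–(3.3), the terms which carry a factor $d_j$ then differ by $O(d_j)\|\Delta w_j\|$. For small $\varepsilon$ this gives

$$\|\Delta w_{j+1}\|\ge(1-O(d_j))\|\Delta\Pi(w_j)\|\ge\|\Delta w_j\|/(2L).\tag{5.3}$$

The leading term of $\gamma_+$ depends only on $w$, and that of $h_+$ only on $(w,\gamma)$. Hence

$$\|\Delta\gamma_{j+1}\|\le2L\|\Delta w_j\|,\qquad\|\Delta h_{j+1}\|\le2L(1+L_1)\|\Delta w_j\|.$$

With (5.3), this proves (5.2) for $j+1$.

*The growth of volume.* Fix $k$. Let $A_0$ be the compact set of $w_0$ for which the run starts in $\mathcal K$ and has $K\ge k$, and let $A_j$ be the corresponding set of values of $w_j$. For $1\le j<k$, (5.2) and (5.3) show that $\Pi(w_j)\mapsto w_{j+1}$ is a well-defined bi-Lipschitz map of $\Pi(A_j)$ onto $A_{j+1}$. Its inverse has Lipschitz constant $1+O(d_j)$.

Our volume is a Hausdorff measure, so this inverse increases volume by a factor of at most $e^{O(d_j)}$. For every Borel function $\chi\ge0$ we therefore have

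$$\int_{A_j}\chi(w_{j+1})D(w_j)\,dw_j\le e^{O(d_j)}\int_{A_{j+1}}\chi(w_{j+1})\,dw_{j+1}.$$

Apply this for $j=1,\dots,k-1$ in succession. Since $\|\Delta w_1\|\ge\frac12\|\Delta w_0\|$ and $A_k$ lies in a fixed compact set, we obtain

$$\int_{A_0}\prod_{j=1}^{k-1}D(w_j)\,dw_0\le\exp\big(O(\tau_k^{2/3})\big).$$

By Markov's inequality, the part of $A_0$ on which (5.1) fails at index $k$ has volume at most $\exp(-\frac12\tau_k^{5/6})$ when $\varepsilon$ is small. Sum over $k$ and integrate over $\zeta$. The lemma follows because $\tau_1^{5/6}$ is a constant multiple of $\varepsilon^{-5/2}$. $\square$

**6. $q$-Superlinear Convergence.** We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for large $k$.

THEOREM 6.1. *Suppose that A1–A3 hold. Consider the SQP method with the limit update or, more generally, with the augmented scale BFGS or DFP update and the rule (1.7). Let $\mathcal K$ be a compact set of admissible pairs with $V$ positive definite on $S(x_*)$.*

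*There is $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\varepsilon^5$, then for all $(\xi,V)\in\mathcal K$ outside a set of measure at most $\exp(-\varepsilon^{-2})$, which is empty if $p=1$, the run started from (3.8) is well defined and $x_k\to x_*$. As $k\to\infty$,*

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=\Big(\frac p{12k}\Big)^{1/3}\big(1+O(k^{-1/12})\big)\quad\text{in every norm},\tag{6.1}$$

$$\frac{\eta^TB_k\eta}{\eta^TH\eta}-1\sim\Big(\frac p{12k}\Big)^{1/3}\quad\text{uniformly for }0\ne\eta\in S(x_k),\tag{6.2}$$

$$\|\lambda_k-\lambda_*\|\asymp k^{-4/3},\qquad\|B_k\|\asymp k^{-7/3}\|x_k-x_*\|^{-2}\to\infty.\tag{6.3}$$

*The constant in (6.1) may depend on the run.*

*Proof.* For $\mu>0$ define

$$\psi(\mu)=\mu^{-3}\log(\mu^{-3})-\mu^{-3}+1.$$

Then $\psi'(\mu)=9\mu^{-4}\log\mu$. So $\psi$ decreases from $\infty$ to $0$ on $(0,1]$ and increases on $[1,\infty)$. We also have $\psi(2)>\frac12$, $\psi''(1)=9$ and

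$$\psi(\mu)+\tfrac13\mu\psi'(\mu)=1-\mu^{-3}\le3\log\mu.$$

Choose $\Lambda$ with $\operatorname{tr}\psi(V_{11})+\operatorname{tr}V_{11}+1\le\Lambda$ on $\mathcal K$. Then choose $M$ so that

$$M>(\Lambda+1)e^{6\Lambda},\qquad\psi(1/M)>\Lambda+1.\tag{6.4}$$

These choices depend only on $\mathcal K$. Take $\varepsilon$ small, and consider a run which satisfies (5.1). By Lemma 3.2, $\operatorname{tr}\psi(Y_1)$ and $\operatorname{tr}Y_1$ are at most $\Lambda$.

For $\phi=\psi$, the bracket in (4.1) is at most

$$3\log\det Y_j-3p\log\mu_j=3\log D(w_j).$$

Lemma 4.2 and (5.1) therefore give

$$\operatorname{tr}\psi(Y_k)\le\Lambda\tau_1/\tau_k+O(\tau_k^{-1/6}),\qquad k\le K.\tag{6.5}$$

For small $\varepsilon$ the last term is at most $\frac14$.

We now show that $Y_k\in\mathcal Y_M$ for every finite $k\le K$, which forces $K=\infty$. By (6.4) and (6.5), $Y_k\ge M^{-1}I$. If $\tau_k\ge4\Lambda\tau_1$, then $\operatorname{tr}\psi(Y_k)\le\frac12$, and so $Y_k\le2I$. If $\tau_k<4\Lambda\tau_1$, use (4.1) with $\phi(\mu)=\mu$. For small $\varepsilon$ it gives

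$$\operatorname{tr}Y_k\le\Lambda+1+\frac4{3\tau_1}\sum_{j<k}\operatorname{tr}Y_j.$$

Since $k-1<4\Lambda\tau_1$, the discrete Gronwall inequality yields $\operatorname{tr}Y_k\le(\Lambda+1)e^{6\Lambda}<M$.

Thus the run is well defined, and (6.5) holds for all $k$. It follows that

$$Y_k=I+O(k^{-1/12}),\qquad u_{k+1}=u_k+O(k^{-1/12}).$$

Now (3.4) and (2.4) give (6.1). The choice of norm is immaterial because successive errors are asymptotically parallel.

A vector $\eta\in S(x_k)$ has the form $J(x_k)^{-1}(\eta_1,0)$. For it,

$$\eta^TB_k\eta=\eta_1^T(I+d_kY_k)\eta_1,\qquad\eta^TH\eta=\|\eta_1\|^2(1+O(r_k)).$$

Since $r_k=O(d_k^5)$, this proves (6.2).

Finally, $\mu_k\to1$ and $\beta_k\to0$. By (3.4) and (4.3),

$$\lambda_{k+1}-\lambda_*=-2d_k^4\Big(\frac{Q(u_k,u_k)}{\|Q(u_k,u_k)\|^2}+o(1)\Big).$$

By (3.3), $\|\hat G_k\|\asymp1$. So $G_k$ is the dominant block in (2.2), and $\|B_k\|\asymp d_k^7/r_k^2$. These two facts give (6.3). $\square$

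Suppose that $(\xi,V)$ is drawn from any fixed probability density on the pairs with $V$ positive definite on $S(x_*)$. Exhausting the admissible pairs by compact sets shows that the probability of (6.1)–(6.3) tends to one as $\varepsilon\to0$, uniformly for $\delta\le\varepsilon^5$. This is the sense in which (1.8) holds for most data.

Some exceptional set is needed when $p\ge2$. Take $f=\frac12\|t\|^2$ and $g=z-\frac12\|t\|^2$, with $V$ diagonal and $\xi$ in the plane of the first and last coordinates. The iterates remain in this plane, and so they obey (6.1) with $1$ in place of $p$.

**7. Failure of Local $q$-Superlinear Convergence.** The drift in (4.4) has the same direction for either sign of $E$. It removes an overestimate of the reduced Hessian, but it enlarges an underestimate.

THEOREM 7.1. *Suppose that A1–A3 hold, and consider any of the methods of Theorem 6.1. Let $\mathcal K$ be a compact set of admissible pairs with $V$ negative definite on $S(x_*)$, and let $N>0$. For small $\varepsilon$, every run started from (3.8) with $(\xi,V)\in\mathcal K$ reaches an index $K=O(\varepsilon^{-3})$ at which*

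$$\eta^TB_K\eta\le(1-N\varepsilon)\,\eta^TH\eta\quad\text{for some }0\ne\eta\in S(x_K),$$

*although $\sum_{k\le K}\|x_k-x_*\|=O(\delta)$.*

*Proof.* Choose $\Lambda$ with $\operatorname{tr}(-V_{11})^{-3}+1\le\Lambda$ on $\mathcal K$. Choose $M$ as in Section 4, with $M^3>2(\Lambda+p)(N+1)^3$. For small $\varepsilon$ and $k\le K$, (4.4) gives

$$0<\tau_k\operatorname{tr}(-Y_k)^{-3}\le(\Lambda+p)\tau_1-(p-\tfrac12)\tau_k.$$

Hence $K$ is finite, $\tau_K\le2(\Lambda+p)\tau_1$, and $\operatorname{tr}(-Y_K)^{-3}\le\Lambda+p<M^3$. So $Y_K$ can lie outside $\mathcal Y_M$ only by having an eigenvalue below $-M$. Then $E_K=d_KY_K$ has an eigenvalue below $-(N+1)\varepsilon$.

By (3.4) and Lemma 3.2, $r_{k+1}\le r_k/2$ for $1\le k<K$, and $r_1=O(\varepsilon\delta)$. This bounds the sum. The inequality for $\eta$ follows as in the proof of (6.2). $\square$

Since $N$ is arbitrary, bounded deterioration fails even for the reduced Hessian.

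We turn to Tapia's conjecture. Local $q$-superlinear convergence in the usual sense requires that all data near $(x_*,H)$ give a well-defined and $q$-superlinearly convergent run. Each of the next two propositions shows that this fails for the limit update. In both,

$$f(t,z)=\tfrac12t^2,\quad g(t,z)=z-\varphi(t),\quad x_*=0,\quad\lambda_*=0,\quad H=\operatorname{diag}(1,0).$$

The first shows that overestimates need not give superlinear convergence when A3 is dropped.

PROPOSITION 7.2. *There is a $C^\infty$ problem satisfying A2 for which, from data arbitrarily near $(x_*,H)$, the limit update method is well defined and converges $q$-linearly but not superlinearly.*

*Proof.* Let $\chi$ be smooth, supported in $(\frac23,\frac43)$ and equal to $1$ on $[\frac34,\frac54]$. Put $\varphi(t)=\sum_{i\ge1}2^{-i^2}\chi(2^it)$. The supports are disjoint, and the series converges uniformly with all its derivatives.

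Fix $q=2^{-j}$ with $j\ge1$. For large $i$, start from

$$x_0=(2^{-i},2^{-i}),\qquad B_0=\operatorname{diag}(1/(1-q),0).$$

Write $t_k=2^{-i}q^k\theta_k$ and $s_k=(\sigma_k,\nu_k)$. Put $c_{-1}=2^{-i}$, and $c_k=2^{-(i+jk)^2}$ for $k\ge0$.

As long as the $\theta_k$ stay in $[\frac34,\frac54]$, we have $\nabla g(x_k)=(0,1)$, $z_{k+1}=c_k$, $\nu_k=c_k-c_{k-1}\ne0$ and $y_k=(\sigma_k,0)$. By (1.6), the first diagonal entry of $B_k$ remains $1/(1-q)$. The secant equation $B_{k+1}s_k=y_k$ shows that the off-diagonal entry of $B_{k+1}$ is $-q\sigma_k/((1-q)\nu_k)$. Then (2.3) gives $\theta_1=\theta_0=1$ and

$$\theta_{k+1}-\theta_k=(\theta_k-\theta_{k-1}/q)\,\nu_k/\nu_{k-1},\qquad k\ge1.$$

The right side is at most $6q^{-1}c_{k-1}/c_{k-2}$ in absolute value, and the sum of these bounds tends to zero as $i\to\infty$. For large $i$, induction shows that $\theta_k$ stays in $[\frac34,\frac54]$ and converges. Since $z_k/t_k\to0$, the error ratios tend to $q$. Taking $j$ large, and then $i$ large, brings the data as close to $(x_*,H)$ as desired. $\square$

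PROPOSITION 7.3. *For $\varphi(t)=\frac12t^2$, assumptions A1–A3 hold. Nevertheless, there are data arbitrarily near $(x_*,H)$ for which the limit update method produces a subproblem at $x_2$ that is unbounded below.*

*Proof.* Let $0<\varepsilon\le\frac1{10}$, $\delta>0$ and $\sigma_0=-\delta/(1-\varepsilon)$. Start from

$$x_0=\big(\delta,\ \tfrac12\delta^2-(1+\varepsilon)\sigma_0^2\big),\qquad B_0=\operatorname{diag}(1-\varepsilon,0).$$

The first component of $s_0$ is $\sigma_0$. We find $t_1=\varepsilon\sigma_0$, $\lambda_1=0$, $y_0=(\sigma_0,0)$, $g(x_1)=-\frac12\sigma_0^2$ and $\nabla g(x_1)^Ts_0=\varepsilon\sigma_0^2$. By (1.6) and the secant equation, the blocks (2.2) of $B_1$ are

$$E_1=-\varepsilon,\qquad F_1=1/\sigma_0,\qquad G_1=-1/(\varepsilon\sigma_0^2).$$

Now (2.3) gives $\sigma_1=-q\sigma_0$, where $q=(\frac12+\varepsilon)/(1-\varepsilon)\in(\frac12,\frac23]$. The next update is defined, because $\nabla g(x_2)^Ts_1=(\frac12-q^2)\sigma_0^2\ne0$.

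The space $S(x_2)$ is spanned by $\eta=(1,t_2)$, and $J(x_1)\eta=(1,\sigma_1)$. By (1.6),

$$\eta^TB_2\eta=\eta^TB_1\eta=1-\varepsilon-2q-q^2/\varepsilon<0.\qquad\square$$

**8. Summary and Concluding Remarks.** The limit update is not locally $q$-superlinearly convergent, as Tapia expected. Nevertheless, when the feasible set is curved in every tangent direction, it recovers the reduced Hessian from most of the overestimating data (3.8). The secant information is stored in the off-diagonal block of (2.2), and the turning of the tangent space carries it into the reduced block. Each iteration adds $12$, on average, to $\operatorname{tr}E_k^{-3}$, and for most data the $p$ eigenvalues share this amount equally.

In these runs $x_k$ converges $q$-superlinearly, while the pair $(x_k,\lambda_k)$ does not converge even $r$-linearly. The results concern exact arithmetic and do not recommend the limit update for computation. An initial error of order $\varepsilon$ in the reduced Hessian takes on the order of $\varepsilon^{-3}$ iterations to change appreciably, and $B_k$ becomes very large long before then. This is consistent with the slow convergence reported in [14].

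We have not tried to optimize the condition $\delta\le\varepsilon^5$ or the exponent $1/12$ in (6.1). We do not know whether the exceptional set in Theorem 6.1 has measure zero when $p\ge2$. The eventual behavior of the runs in Theorem 7.1 also remains open, as does that of runs with $V$ indefinite on $S(x_*)$.
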